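# How Large Can a Subgroup Be before the Causal Graph Is Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

A subgroup-level causal action selects part of a population and fixes some of its treatments, leaving the others to respond. Recent work shows that, when the outcome follows a decision tree, the best such action can be found without the causal graph among the treatments. That result allows arbitrarily small subgroups. We ask what remains of it when the subgroup must cover a prescribed share of the population. For every outcome model with binary treatments, we prove that the minimax regret of not knowing the graph *equals* the worst-case advantage of partial over full interventions. We then evaluate this quantity for trees with $K$ leaves and propensities in $[\eta,1-\eta]$. To compete with a decision maker who knows the graph, it is necessary and sufficient to shrink the subgroup by a factor of order $K^{\log_2(2-2\eta)}$. We also determine the rate at which the regret approaches one for larger subgroups. Finally, for $m$ treatments with arbitrary finite domains and any coverage requirement, the best guarantee without the graph is exactly a $1/m!$ fraction of the optimum, attained by guessing the causal order.

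## 1 Introduction

A clinic or public agency that designs a program must choose whom to enrol and which of many treatments to prescribe. Treatments that are not prescribed still react to those that are. The success probability of such a *partial* intervention therefore depends on the causal graph among the treatments, which observational data generally leave undetermined.

Anonymous (2026) showed that this difficulty disappears at the optimum. If the outcome is described by a decision tree on covariates and treatments, its best leaf specifies a subgroup and an intervention that are optimal under every graph. Their method, SCAT, learns the tree and returns that leaf.

The best leaf, however, may concern very few people. The same paper regards *coverage*, the population share of the subgroup, as important for practical use, and SCAT has the lowest mean coverage of all methods in both of its benchmarks. Its theorem assumes that the subgroup of the best leaf is admissible, so it does not apply when that subgroup is too small. This raises the question of how much coverage is compatible with not knowing the graph.

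Table 1 shows why the question is causal. On the subgroup $X=0$, setting both treatments to one always succeeds. To serve everyone, one treatment must be left free to adapt to $X$, and the data do not reveal which one can do so.

**Table 1:** Success probabilities on the whole population. The covariate $X$ and one treatment (the cause) are independent fair bits, and the other treatment (the effect) is their sum modulo two. Success means that $T_1\oplus T_2=X$ and $(T_1,T_2)\ne(0,0)$. Both causal directions give the same data, so no rule guarantees more than $3/4$.

| No intervention | Best full intervention | Cause ← 1 | Effect ← 1 | Cause ← 0 | Effect ← 0 |
|---|---|---|---|---|---|
| 3/4 | 1/2 | **1** | 1/2 | 1/2 | 1/4 |

Our main finding is that, in the worst case over treatment mechanisms, the graph is unnecessary exactly when partial interventions are useless. Small subgroups remove the need for the graph because they leave the free treatments nothing to adapt to. We determine how small they must be.

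We make four contributions. **(1) An exact identity (Section 3.2).** For each outcome model, the minimax regret without the graph equals the largest advantage of partial over full interventions. **(2) The coverage threshold (Section 3.3).** For $K$-leaf trees, the necessary and sufficient loss of coverage is a factor $\Theta(K^{\log_2(2-2\eta)})$, and we give matching bounds beyond this threshold. The factor is $\Theta(K)$ if the subgroup must be a single conjunction. **(3) The exact guarantee without overlap (Section 3.4).** Under any coverage requirement, no rule has a better worst-case ratio than a uniformly random guess of the causal order. **(4) Method (Section 4).** We give a read-off procedure that attains the threshold, with a guarantee for learned trees.

## 2 Related work

**Subgroup-level actions.** The closest work is Anonymous (2026), whose setting we adopt. Theorem 3.3 there gives zero regret without the graph for an exact tree model whose best leaf is admissible. We extend this to prescribed coverage and prove converses that hold for every rule. Coverage constraints also appear in algorithms for prescription rule sets (Li et al., 2025). The minimax regret criterion for treatment choice follows Manski (2004).

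**When partial interventions help.** Lee & Bareinboim (2018) showed that, under hidden confounding, leaving parents of the outcome free can beat setting them all. They characterized the possibly optimal intervention sets for a known graph. In our problem, covariate variation within the subgroup plays the role of their confounder, and Table 1 is a symmetric version of the parity examples in that literature. Park et al. (2025) extend the characterization to Markov equivalence classes, and Elahi et al. (2024) determine which parts of the graph must be learned by experiment. These results describe which actions might be optimal. We quantify the loss from having to commit to one without experiments.

**Effects under an unknown graph.** IDA (Maathuis et al., 2009) lists the effects compatible with an equivalence class. Emadi (2026) counts the distinct interventional behaviours that can share one observational law. Such ambiguity need not affect the best decision, as Anonymous (2026) demonstrates. Our Theorem 3.5 shows that a single approximate decision can require the whole causal order.

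**Tools.** Our overlap condition makes the treatments, given the covariates, a source in the sense of Santha & Vazirani (1986). The lower bound combines the classical addressing function (see, e.g., Blanc et al., 2021) with a recursive amplification in the style of Valiant (1984).

## 3 Theory: The price of coverage without the graph

We first reduce the value of the graph to a comparison between partial and full interventions (Section 3.2). We then carry out that comparison for trees (Section 3.3), and finally remove the overlap condition (Section 3.4). Appendix A contains the proofs.

### 3.1 Setup and problem statement

**Setup.** A *model* $M$ is a recursive structural causal model with independent exogenous variables. It has covariates $X$, finite-valued treatments $T=(T_1,\dots,T_m)$ and a binary outcome $Y$. No treatment causes a covariate, $Y$ causes nothing, and $P(T=t\mid X=x)>0$ for all $x,t$. We assume that $P_X$ is atomless, as it is when one covariate is continuous. We write $\mu(x,t)=P(Y=1\mid x,t)$ and call $O=(P_X,\mu)$ the *outcome model*.

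Let $\mathrm{pre}(j)$ be the treatments preceding $j$ in a causal order. The truncated factorization (Pearl, 2009) states that

$$P(T=t\mid x,do(T_A=a))=\mathbf 1\{t_A=a\}\prod_{j\notin A}P(t_j\mid x,t_{\mathrm{pre}(j)}).\tag{1}$$

An *action* $(S,A,a)$ consists of a measurable subgroup $S$, a possibly empty set $A$ of treatments, and their values $a$. Its *coverage* is $P_X(S)$, and its *value* is

$$V_M(S,A,a)=E[\mu(X,T)\mid X\in S,\,do(T_A=a)].$$

Let $V^\star_\beta(M)$ be the supremum of the values of actions with coverage at least $\beta$. The best value of a *full* intervention with coverage at least $\alpha$ is

$$F_\alpha(O)=\max_t\ \sup_{P_X(S)\ge\alpha}E[\mu(X,t)\mid X\in S].$$

Since $P_X$ is atomless, the inner supremum is attained and equals the mean of the upper $\alpha$-tail of $\mu(X,t)$. In particular, it does not increase when subgroups may use additional covariates.

**Local overlap.** Except in Section 3.4, treatments are binary, and for a fixed $\eta\in(0,1/2)$ we assume

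$$\eta\le P(T_j=1\mid x,t_{\mathrm{pre}(j)})\le q:=1-\eta\tag{2}$$

in the true causal order. The twenty-treatment benchmark of Anonymous (2026) satisfies this with $\eta=0.05$.

**Problem statement.** We compare a decision maker who knows the model and must cover a share $\beta$ with one who knows only the observational law and must cover a share $\alpha$. Throughout, $0<\alpha\le\beta\le1$.

**Definition 3.1** (Graph-free regret). A *graph-free rule* $\mathsf d$ maps each observational law to a possibly randomized action with coverage at least $\alpha$. For a class $\mathfrak M$ of models, writing $P_M$ for the observational law of $M$, set

$$\mathrm{Reg}_{\alpha,\beta}(\mathfrak M)=\inf_{\mathsf d}\ \sup_{M\in\mathfrak M}\ \big\{V^\star_\beta(M)-E\,V_M(\mathsf d(P_M))\big\}.$$

Such a rule has unlimited data and computation. It may run any causal discovery algorithm and may recommend partial interventions.

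### 3.2 The graph is worth as much as partial interventions

The graph-free guarantee of Anonymous (2026) restricts the outcome model and, apart from positivity, allows any treatment mechanism. We use the same quantifiers. For an outcome model $O$, let $\mathfrak M_\eta(O)$ consist of the models with local overlap $\eta$, covariates $(X,\Xi)$ and treatments $(T,W)$ such that

$$X\sim P_X,\qquad P(Y=1\mid X,\Xi,T,W)=\mu(X,T).$$

Here $\Xi$ and $W$ are finite, possibly empty, vectors of binary variables with no direct effect on $Y$.

**Theorem 3.2.** *For every outcome model $O$ with binary treatments,*

$$\mathrm{Reg}_{\alpha,\beta}(\mathfrak M_\eta(O))=\sup_{M\in\mathfrak M_\eta(O)}V^\star_\beta(M)-F_\alpha(O).$$

*In particular, recommending the best full intervention is minimax optimal.*

Thus an assumption on the outcome model can make the graph unnecessary only by ruling out every gain from leaving treatments free.

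The proof adds a few pairs of treatments that act as a lock. Someone who knows the direction within each pair can open it, whereas any fixed action almost always fails to do so when the directions are random. The original treatments adapt to the covariates only while the lock is open. Approaching the identity within $\varepsilon$ takes $O((1-2\eta)^{-2}\log(2/(\alpha\varepsilon)))$ pairs.

### 3.3 The coverage threshold for tree models

Let $\mathfrak M_\eta(K)$ consist of all models with local overlap $\eta$, in any dimension, whose $\mu$ is an axis-aligned binary decision tree with at most $K$ leaves. Define

$$\omega=\log_2(2q),\qquad \zeta=\frac{\log(1/(2\eta))}{\log(q/\eta)},\qquad z=\frac{\alpha}{\beta}K^{\omega},\qquad \bar z=\max\{1,z\}.$$

Both exponents lie in $(0,1)$. For $\eta=0.05$, they are $\omega\approx0.926$ and $\zeta\approx0.782$.

**Theorem 3.3.** *For all $K\ge1$, the regret $R=\mathrm{Reg}_{\alpha,\beta}(\mathfrak M_\eta(K))$ satisfies the following.*

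*(i) $R\le z$. This bound is achieved by a rule whose subgroup is a union of at most $K$ hyper-boxes.*

*(ii) For a constant $C_\eta$ depending only on $\eta$,*

$$\frac{\eta}{4}\,\bar z^{-\zeta}\ \le\ 1-R\ \le\ C_\eta\,\bar z^{-\zeta}.$$

Consequently, for every fixed $\varepsilon\in(0,1)$, the largest ratio $\alpha/\beta$ at which regret $\varepsilon$ can be guaranteed is $\Theta_{\eta,\varepsilon}(K^{-\omega})$. If both decision makers face the same coverage requirement, however small, the minimax regret is $1-\Theta_\eta(K^{-\omega\zeta})$.

The exponent $\omega$ has a simple origin. Free treatments satisfy $d$ conditions with probability at most $q^d$, while a uniformly random full intervention satisfies them with probability $2^{-d}$. At depth $\log_2K$, the ratio is $K^\omega$. The difficulty is to realize this ratio with success probability near one, although every treatment is noisy. Our construction lets later treatments point to a block of earlier treatments that happened to escape the noise.

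Unions of boxes are essential in (i). Let $R^\square$ be the regret when both decision makers must use a single hyper-box, as SCAT does.

**Proposition 3.4.** *We have $R^\square\le\alpha K/\beta$. For every $\varepsilon\in(0,1)$ there is $z_0(\eta,\varepsilon)$ such that $R^\square\ge1-\varepsilon$ whenever $\alpha K/\beta\ge z_0(\eta,\varepsilon)$.*

Merging leaves therefore gains a factor of order $K^{1-\omega}$ in coverage.

### 3.4 Without overlap, guessing the order is optimal

We return to the general population setting of Anonymous (2026), with arbitrary finite treatment domains and positivity only. One possible rule draws a causal order uniformly at random and acts optimally for it. This rule cannot be improved.

**Theorem 3.5.** *Fix $m\ge2$ and $\alpha=\beta\in(0,1]$.*

*(i) Guessing the order has expected value at least $V^\star_\beta(M)/m!$ in every model with $m$ treatments.*

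*(ii) For every $\varepsilon>0$, there are $m!$ models with $m$ treatments, one observational law and a tree outcome model, such that every graph-free rule has expected value at most $(1/m!+\varepsilon)V^\star_\beta(M)$ in one of them. In all these models $V^\star_\beta(M)>0$.*

For exact tree models, the best guaranteed ratio is thus $1$ without a coverage requirement and $1/m!$ with any positive one. The models in (ii) have large domains and small success probabilities, so this is a multiplicative statement, whereas Theorem 3.3 is additive.

## 4 Method: Reading off an action with prescribed coverage

**Merging leaves.** Let $\hat f$ be a tree with at most $K$ leaves and values in $[0,1]$, for instance the tree fitted by SCAT. We treat $P_X$ as known. Find the largest leaf value $u^\star$ for which some treatment vector $t$ satisfies

$$P_X\{x:\hat f(x,t)\ge u^\star\}\ge\alpha.\tag{3}$$

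The smallest leaf value always qualifies. Recommend $do(T=t)$ on the set in Equation 3, which is a union of covariate parts of leaves. Treatments absent from the tree need not be set. The search over $t$ is combinatorial, and we make no claim about its running time.

**Guarantee for a learned tree.** The true response need not be a tree.

**Corollary 4.1.** *In any model with local overlap $\eta$, this action has regret at most $z+2\gamma$ against $V^\star_\beta$ if $|\hat f-\mu|\le\gamma$. If $P(T=t\mid x)\ge\kappa$ for all $x,t$, its regret is at most*

$$z+\sqrt{E[(\hat f-\mu)^2]/\kappa}\,\big(\alpha^{-1/2}+\beta^{-1/2}\big),$$

*where the expectation is observational.*

## 5 Conclusion

Independence from the causal graph is paid for in subgroup size. We identified the worst-case regret exactly for each binary-treatment outcome model, located the coverage threshold for trees up to constants, and found the exact guarantee without overlap.

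These are worst-case theoretical results, and we report no experiments. The hard models contain treatments with many parents, our constant $C_\eta$ is large for small $\eta$, and we do not claim that $R\le z$ gives the exact rate as $z\to0$. By Theorem 3.2, improving on full interventions in the worst case requires assumptions on the treatment mechanism.

## A Proofs

Throughout, $\rho=1-2\eta=2q-1$. A treatment is *free* if the action does not set it. Appendix A.1 proves the identity, Appendices A.2 and A.3 prove the bounds for trees, Appendix A.4 treats single boxes and learned trees, and Appendix A.5 proves Theorem 3.5.

### A.1 The lock and the exact identity

A *lock* consists of $N$ independent triples $(\xi_i,U_i,U_i')\in\{-1,1\}^3$, each with probability mass function $(1+\rho\,\xi uu')/8$. The $\xi_i$ are covariates, and the $U_i,U_i'$ are treatments.

An *orientation* $o\in\{0,1\}^N$ designates one treatment of each pair as the cause. The cause is a fair sign independent of $\xi_i$. The effect equals $\xi_i$ times the cause with probability $q$. Every orientation has local overlap $\eta$ and gives the stated law.

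Define

$$s_i=\frac2\rho\,\xi_iU_iU_i'+U_i+U_i',\qquad \varepsilon_N=\exp(-N\rho^2/128),$$

and call the lock *open* if $N^{-1}\sum_is_i\ge5/2$.

**Lemma A.1.** *Under each orientation, setting all causes to $1$ opens the lock with probability at least $1-\varepsilon_N$. Under a uniformly random orientation, any fixed intervention opens it with probability at most $\varepsilon_N$.*

*Proof.* Since $\xi_i$ is a fair sign, the mean of $s_i$ is:

- $2$ if both treatments are free;
- $2+c$ if only the cause is set, to $c\in\{-1,1\}$;
- $c$ if only the effect is set, to $c$;
- $c+c'\le2$ if the treatments are set to $c$ and $c'$.

Setting every cause to $1$ thus gives independent scores of mean $3$. Under a random orientation, setting one named treatment of a pair to $c$ gives mean $1+c\le2$. Hence every fixed intervention gives independent scores of mean at most $2$.

Each score lies in $[-4/\rho,4/\rho]$. Hoeffding's inequality bounds the probability of a one-sided deviation of $1/2$ in their average by $\exp\{-2N(1/2)^2/(8/\rho)^2\}=\varepsilon_N$. □

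*Proof of Theorem 3.2.* The best full intervention has value $F_\alpha(O)$ in every model of the class, which proves the upper bound. For the lower bound, fix $M\in\mathfrak M_\eta(O)$.

*Step 1: attach a lock.* For each orientation $o$, construct $M_o$ by adding a lock that is independent of the covariates of $M$ and precedes its treatments. If the lock is open, each treatment of $M$ follows its original mechanism. Otherwise, it is an independent fair coin. The outcome equation is unchanged. All $M_o$ belong to $\mathfrak M_\eta(O)$ and have the same observational law.

*Step 2: bound the optimum.* Combine any action in $M$ with the intervention that sets all causes in the lock to $1$. The lock is independent of the original covariates, so Lemma A.1 gives

$$V^\star_\beta(M_o)\ge(1-\varepsilon_N)V^\star_\beta(M)\ge V^\star_\beta(M)-\varepsilon_N.$$

*Step 3: bound a fixed action.* Consider any action $(S,A,a)$ on the enlarged model with coverage at least $\alpha$. Its subgroup may depend on all covariates, including those of the lock. Let $\bar\mu(x)$ be the average of $\mu(x,t)$ over the vectors $t$ that agree with $a$.

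Given the covariates and a closed lock, the success probability is $\bar\mu(X)\ge0$. Therefore

$$V_{M_o}(S,A,a)\le\frac{P_o(\text{open}\mid do(a))}{\alpha}+E[\bar\mu(X)\mid S].\tag{4}$$

The last term is an average of values of full interventions on $S$, so it is at most $F_\alpha(O)$. By Lemma A.1, the average of Equation 4 over $o$ is at most $F_\alpha(O)+\varepsilon_N/\alpha$.

A graph-free rule uses the same distribution over actions for every $o$. Its regret in some $M_o$ is thus at least $V^\star_\beta(M)-F_\alpha(O)-2\varepsilon_N/\alpha$. Let $N\to\infty$ and take the supremum over $M$. □

### A.2 Upper bounds on the regret for trees

Let $B$ be a set of $d$ treatments that are free under $do(a)$, let $t_B$ be values for them, and let $\mathcal E$ be an event concerning $T$. Equations 1 and 2 give

$$\eta^dP(\mathcal E\mid x,do(a,t_B))\le P(T_B=t_B,\ \mathcal E\mid x,do(a))\le q^d.\tag{5}$$

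Indeed, on vectors agreeing with $t_B$, the two truncated products differ by $d$ factors in $[\eta,q]$.

**Lemma A.2.** *Let $G$ be a union of leaves of a tree with at most $K$ leaves, with sections $G_t=\{x:(x,t)\in G\}$. Fix an action $(S,A,a)$, and let $Q$ be the resulting law of $(X,T)$ given $X\in S$. Put $c=\max_tP_X(G_t\mid S)$. Then*

$$Q(G)\le K^\omega c,\tag{6}$$

*and for every integer $\ell\ge0$,*

$$1-Q(G)\ge(2\eta)^\ell\big(1-c-(2q)^{-\ell}K^\omega c\big).\tag{7}$$

*Proof. Step 1: compare with full interventions.* Substitute $T_A=a$ into the tree and remove unreachable branches. Let $k$ range over the remaining leaves in $G$. Write $S_k$ for the covariate part of leaf $k$, put $p_k=P_X(S_k\mid S)$, and let $d_k$ be the number of distinct free treatments that it constrains.

Each $S_k$ lies in some section $G_t$, so $p_k\le c$. The leaves are disjoint, so $\sum_kp_k2^{-d_k}$ is the average of $P_X(G_t\mid S)$ over all $t$ extending $a$. This sum is therefore at most $c$. Since $q^d=(2^{-d})^{1-\omega}$, Hölder's inequality gives

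$$\sum_kp_kq^{d_k}\le\Big(\sum_kp_k2^{-d_k}\Big)^{1-\omega}\Big(\sum_kp_k\Big)^{\omega}\le K^\omega c.\tag{8}$$

By Equation 5, leaf $k$ has $Q$-probability at most $p_kq^{d_k}$. This proves Equation 6.

*Step 2: cut the tree at depth $\ell$.* Fix $x$, substitute it into the tree, and remove redundant tests. The resulting tree tests only free treatments, and each leaf $k$ with $x\in S_k$ has depth $d_k$.

Let $v$ range over its nodes at depth $\ell$ and its leaves at smaller depths. Their depths $d_v$ satisfy $\sum_v2^{-d_v}=1$. Put

$$r_v=\sum_{k\text{ at or below }v}q^{d_k-d_v},$$

where the sum includes only leaves in $G$.

If we also intervene to fix the path to $v$, the probability of $G$ is at most $r_v$, by the upper bound in Equation 5. By its lower bound,

$$Q(\text{reach }v,\ \text{not }G\mid x)\ge\eta^{d_v}\max\{0,1-r_v\}\ge(2\eta)^\ell2^{-d_v}(1-r_v).$$

Summing over $v$ gives $1-Q(G\mid x)\ge(2\eta)^\ell(1-\sum_v2^{-d_v}r_v)$. A leaf $k$ contributes $2^{-d_k}$ to the last sum if $d_k\le\ell$, and $(2q)^{-\ell}q^{d_k}$ otherwise. Averaging over $x\in S$ and using the two bounds of Step 1 proves Equation 7. □

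*Proof of Theorem 3.3(i).* Apply the rule of Section 4 with $\hat f=\mu$. Its value is at least $u^\star$. Let $G=\{\mu>u^\star\}$. The maximality of $u^\star$ implies $P_X(G_t)<\alpha$ for every $t$. For an action with coverage at least $\beta$, we thus have $c\le\alpha/\beta$, and Equation 6 gives $Q(G)\le z$. The value of that action is at most $u^\star+z$. □

*Proof of the left inequality in Theorem 3.3(ii).* Use the best full intervention, whose value is $F=F_\alpha(O)$. If $F\ge\bar z^{-\zeta}/8$, its regret is at most $1-F\le1-(\eta/4)\bar z^{-\zeta}$.

Otherwise $F<\bar z^{-\zeta}/8$. Let $G=\{\mu>1/2\}$. Every section has $P_X(G_t)<\alpha$, since otherwise $F\ge1/2$. Enlarging $G_t$ to a set of mass exactly $\alpha$ shows that $F\ge P_X(G_t)/(2\alpha)$. For any action with coverage at least $\beta$, it follows that

$$c\le2F\alpha/\beta\le1/4,\qquad K^\omega c\le2Fz\le\bar z^{1-\zeta}/4.$$

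Take $\ell=\lceil\log\bar z/\log(q/\eta)\rceil$. Since $1-\zeta=\log(2q)/\log(q/\eta)$, we have $(2q)^\ell\ge\bar z^{1-\zeta}$ and $(2\eta)^\ell\ge2\eta\bar z^{-\zeta}$. Equation 7 now gives $1-Q(G)\ge\eta\bar z^{-\zeta}$. Outside $G$ the response is at most $1/2$, so $V^\star_\beta\le1-(\eta/2)\bar z^{-\zeta}$. This also bounds the regret. □

### A.3 The lower bound on the regret for trees

The next lemma shows that noisy treatments can reliably convey one of about $L^\omega$ labels to a tree with $L$ leaves.

**Lemma A.3.** *For all integers $b\ge1$ and $\ell\ge0$, there are an ordered set of binary treatments and a decision tree $h$ on them, with outputs in $\{0,1\}^b$, such that:*

*(a) the number $L$ of leaves satisfies $L^\omega\le2^b(2q)^{\ell+1}$;*

*(b) for each $y\in\{0,1\}^b$, some mechanism with local overlap $\eta$ in that order gives $P(h(T)\ne y)\le e^{q/\eta}(2\eta)^\ell$.*

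*Proof. Step 1: construct the tree.* A unit of level $0$ consists of $b$ treatments and outputs their values. A unit of level $i+1$ consists of two disjoint units of level $i$, followed in the causal order by one *selector* treatment. It returns the output of the subunit that the selector names. By querying selectors first, a tree with $2^{b+i}$ leaves computes the output of a level-$i$ unit.

*Step 2: construct the mechanism.* Each level-$0$ treatment independently equals the corresponding bit of $y$ with probability $q$. If exactly one of a selector's two subunits outputs $y$, the selector names it with probability $q$. Otherwise the selector is a fair coin.

Let $e_i$ be the probability that a level-$i$ unit does not output $y$. Disjoint subunits are independent, so

$$e_0=1-q^b,\qquad e_{i+1}=e_i^2+2\eta e_i(1-e_i)=e_i(2\eta+\rho e_i).\tag{9}$$

*Step 3: solve the recursion.* The odds $w_i=e_i/(1-e_i)$ satisfy

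$$w_{i+1}=w_i\,\frac{w_i+2\eta}{1+2qw_i}\le\frac{w_i}{2q},$$

because $4q\eta\le1$. Put $i_0=\lceil b\log(1/q)/\log(2q)\rceil$. As $w_0\le q^{-b}$, we get $e_{i_0+i}\le w_{i_0+i}\le(2q)^{-i}$ for all $i\ge0$. Substituting into Equation 9,

$$e_{i_0+\ell}\le(2\eta)^\ell\prod_{i\ge0}\Big(1+\frac{\rho}{2\eta}(2q)^{-i}\Big)\le(2\eta)^\ell e^{q/\eta},$$

where we used $\sum_{i\ge0}(2q)^{-i}=2q/\rho$.

Let $h$ compute a unit of level $i_0+\ell$. This proves (b). For (a), note that $L^\omega=(2q)^{b+i_0+\ell}$ and $(2q)^{i_0}\le2q\cdot q^{-b}$. □

*Proof of the right inequality in Theorem 3.3(ii).* Set $C_\eta=12+e^{q/\eta}/(2\eta)$. A constant response shows that $R\ge0$, which settles the case $z^\zeta<12$.

Otherwise take $\ell=\lfloor\log z/\log(q/\eta)\rfloor$, so that

$$(2q)^\ell\le z^{1-\zeta},\qquad(2\eta)^\ell\le z^{-\zeta}/(2\eta).$$

Let $b\ge1$ be the largest integer with $2^b\le\beta z^\zeta/(6\alpha)$. The tree $h$ of Lemma A.3 has

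$$L^\omega\le\frac{\beta z^\zeta}{6\alpha}\cdot2z^{1-\zeta}=\frac{K^\omega}{3}\le(K/3)^\omega,$$

and hence $3L\le K$.

Let $X$ be uniform on $[0,1]$. Divide $[0,\beta]$ into equal intervals $I_y$, for $y\in\{0,1\}^b$, and define

$$\mu(x,t)=\mathbf 1\{x\in I_{h(t)}\}.$$

Two splits on $X$ below each leaf of $h$ compute $\mu$. This outcome model $O$ therefore satisfies $\mathfrak M_\eta(O)\subseteq\mathfrak M_\eta(K)$.

A full intervention succeeds on a single interval, so $F_\alpha(O)\le\beta2^{-b}/\alpha\le12z^{-\zeta}$. Now use the mechanism for $y$ when $X\in I_y$, and fair coins when $X>\beta$. Leaving all treatments free on $[0,\beta]$ has value at least $1-e^{q/\eta}(2\eta)^\ell$. Theorem 3.2 gives

$$R\ge1-e^{q/\eta}(2\eta)^\ell-12z^{-\zeta}\ge1-C_\eta z^{-\zeta}.\qquad\square$$

### A.4 Single boxes and learned trees

*Proof of Proposition 3.4.* For the upper bound we may assume $\alpha K/\beta<1$. The covariate parts of the leaves cover the population, so one has mass at least $1/K>\alpha$. Among nonempty leaves whose covariate part has mass at least $\alpha$, choose one with the largest value $u$. Setting its treatments on its covariate part gives value $u$. The covariate parts of all better leaves have total mass at most $K\alpha$. Thus $V^\star_\beta\le u+K\alpha/\beta$.

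For the lower bound, fix $b,\ell$ so that $2^{-b}$ and $e^{q/\eta}(2\eta)^\ell$ are at most $\varepsilon/4$. Take $h$ and $L$ from Lemma A.3, and set $z_0=8L/\varepsilon$. If $\alpha K/\beta\ge z_0$, then $n=\lfloor(K-1)/L\rfloor\ge K/(2L)$.

Let $X$ be uniform on $[0,1]$. Divide $[0,\beta]$ into $n$ equal intervals, labelled cyclically by the elements of $\{0,1\}^b$. Success means that $X\le\beta$ and $h(T)$ equals the label of $X$. Splitting on $X$ first gives a tree with $nL+1\le K$ leaves. With the mechanisms of Lemma A.3, leaving all treatments free on $[0,\beta]$ has value at least $1-\varepsilon/4$.

Within an interval of length $\lambda\ge\alpha$, each label occupies length at most $\lambda2^{-b}+\beta/n$. A full intervention on that interval therefore has value at most $2^{-b}+\beta/(\alpha n)\le\varepsilon/2$.

Attach a lock as in Appendix A.1. Its covariates are independent of $X$, so conditioning on a box of mass at least $\alpha$ makes $X$ uniform on such an interval. The last term of Equation 4 is thus at most $\varepsilon/2$. Letting $N\to\infty$ gives $R^\square\ge1-3\varepsilon/4$. □

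*Proof of Corollary 4.1.* Replace $\mu$ by $\hat f$ while keeping the treatment mechanism. The proof of Theorem 3.3(i) bounds the regret in this modified model by $z$. It remains to bound the change in value of the recommended action and of a comparison action.

In the first case, each value changes by at most $\gamma$. In the second, we follow Lemma A.4 of Anonymous (2026). The law of $(X,T)$ under an action on $S$ has density at most $1/(\kappa P_X(S))$ relative to the observational law. By Jensen's inequality, its value changes by at most $\{E[(\hat f-\mu)^2]/(\kappa P_X(S))\}^{1/2}$. The two coverages are at least $\alpha$ and $\beta$. □

### A.5 Proof of Theorem 3.5

For (i), Equation 1 determines all values from the observational law and a causal order. An optimal action exists because there are finitely many interventions and $P_X$ is atomless. A random order is valid with probability at least $1/m!$, and values are nonnegative.

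For (ii), we construct a law under which each order has its own good action.

*Step 1: construct the law.* For an order $\sigma=(\sigma_1,\dots,\sigma_m)$, write

$$B_i^\sigma=\{\sigma_1,\dots,\sigma_i\},\qquad A_\sigma=\{\sigma_1,\sigma_3,\sigma_5,\dots\}.$$

Let $\psi_\sigma(B_i^\sigma)=(-1)^{i+1}$ for $1\le i<m$, and let $\psi_\sigma$ vanish on all other sets. Put $\varphi_\sigma(B)=3|B|+\psi_\sigma(B)$. Then $\varphi_\sigma(\varnothing)=0$, and adding an element to $B$ increases $\varphi_\sigma(B)$ by at least one.

Each treatment takes values in $\{1,\dots,H\}$, where $H\ge m!$. Give every order a distinct code $c_\sigma$ in this set. Let $X$ be uniform on $[0,1]$. Through a partition of $[0,\beta]$ into intervals, $X$ encodes a uniformly random order $\sigma$ and a target vector $y$. Here $y_j=c_\sigma$ for $j\in A_\sigma$, and the other coordinates are independent and uniform. Success means that $X\le\beta$ and $T=y$, which a finite tree computes.

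Given $x\le\beta$, the set $\{j:T_j=y_j\}$ equals $B$ with probability proportional to $\delta^{\varphi_\sigma(B)}$, where $0<\delta<1$. The other coordinates are independent and uniform over their incorrect values. Given $x>\beta$, $T$ is uniform. Positivity holds, and the strict monotonicity of $\varphi_\sigma$ gives, for $x\le\beta$,

$$P(T_B=y_B\mid x)=(1+o(1))\,\delta^{\varphi_\sigma(B)}\qquad(\delta\to0).\tag{10}$$

This probability does not depend on $H$ or $y$. For each order $\pi$, let $M_\pi$ generate the treatments in that order from their observational conditional laws. These $m!$ models have one observational law.

*Step 2: compute the success probabilities.* By Equations 1 and 10, the success probability in $M_\pi$ under $do(T_A=a)$, given $x\le\beta$, is

$$\mathbf 1\{y_A=a\}\,(1+o(1))\,\delta^{E(\sigma,\pi,A)}.$$

Writing $\chi_i=\mathbf 1\{\pi_i\notin A\}$ and summing by parts, the exponent is

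$$E(\sigma,\pi,A)=\sum_{i=1}^m\chi_i\big(\varphi_\sigma(B_i^\pi)-\varphi_\sigma(B_{i-1}^\pi)\big)=3(m-|A|)+\sum_{i=1}^{m-1}\psi_\sigma(B_i^\pi)(\chi_i-\chi_{i+1}).$$

Each term of the last sum is at least $-1$. If $A\subseteq A_\sigma$, the exponent is therefore an integer at least

$$E_0=3\lfloor m/2\rfloor-(m-1).$$

Equality requires $A=A_\sigma$ and $\psi_\sigma(B_i^\pi)\ne0$ for all $1\le i<m$, which forces $\pi=\sigma$. Conversely, when $A=A_\sigma$ and $\pi=\sigma$, every term equals $-1$, so equality holds.

*Step 3: compare actions.* Let $v_\pi(A,a)$ be the value of $do(T_A=a)$ on $[0,\beta]$ in $M_\pi$. Success is impossible outside this interval, so no subgroup of mass at least $\beta$ gives that intervention a larger value. Setting all treatments in $A_\pi$ to $c_\pi$ shows that

$$V^\star_\beta(M_\pi)\ge(1-o(1))\,\delta^{E_0}/m!.\tag{11}$$

For any fixed $(A,a)$,

$$\sum_\pi v_\pi(A,a)=\frac1{m!}\sum_{\sigma,\pi}P_{M_\pi}(Y=1\mid X\le\beta,\ \sigma,\ do(T_A=a)).$$

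There are three kinds of terms.

- If $A\not\subseteq A_\sigma$, the action must match a uniform coordinate of $y$, so the term is at most $1/H$.
- If $A\subseteq A_\sigma$ and $(A,\pi)\ne(A_\sigma,\sigma)$, the term is $O(\delta^{E_0+1})$.
- If $(A,\pi)=(A_\sigma,\sigma)$, the term vanishes unless every entry of $a$ equals $c_\sigma$. Since $A_\sigma\neq\varnothing$, this happens for at most one $\sigma$, and that term is $(1+o(1))\delta^{E_0}$.

Uniformly over actions, we obtain

$$\sum_\pi v_\pi(A,a)\le(1+o(1))\,\delta^{E_0}/m!+m!/H.\tag{12}$$

Take $H\ge\max\{m!,\delta^{-E_0-1}\}$, so that the last term is $o(\delta^{E_0})$. Equation 12 also holds in expectation for any graph-free rule. In some $M_\pi$, that rule therefore has expected value at most $(1+o(1))\delta^{E_0}/(m!)^2$. Dividing by Equation 11 and taking $\delta$ sufficiently small proves (ii). □
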